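# Tight Regret Lower Bounds for Current-Step Feel-Good Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Feel-good Thompson sampling (FGTS) adds an optimism bonus to the log-posterior, either for all past contexts (cumulative FGTS) or for the present context alone (current-step FGTS). For $d$-dimensional linear contextual bandits, Li, Zhao and Gu (2026) proved that current-step FGTS has regret $O(d\sqrt T\log T+\sqrt T\log(1/\delta))$ with probability $1-\delta$. We show that this bound is tight. Suppose that $d$ exceeds an absolute constant and $T\ge d^{25}$. Then every prior on the parameter ball, every likelihood weight and every deterministic schedule of bonus weights give regret $\Omega(d\sqrt T\log T)$, with constant probability, on some instance with two actions per round. For the likelihood weights covered by the upper bound, the instance has no noise and its contexts are fixed in advance. Thus no tuning makes current-step FGTS minimax optimal. It loses to cumulative FGTS by a factor $\sqrt{\log T}$ with arbitrary action sets, and by $\sqrt{d\log T}$ with two actions. We also match the upper bound term by term over a polynomial range of bonus weights, including its linear dependence on $\log(1/\delta)$.

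## 1 Introduction

Thompson sampling chooses actions in a contextual bandit by drawing a reward model from a posterior and trusting it for one round. To obtain good worst-case regret, Zhang (2022) tilted this posterior toward models that promise large rewards. The resulting algorithm, FGTS, has two versions. The cumulative version (Type A) adds up a small bonus over the past contexts. The current-step version (Type B) applies one large bonus at the present context. Type B underlies a model-free reinforcement learning algorithm (Dann et al., 2021) and a variance-aware bandit algorithm (Li and Gu, 2025).

Li, Zhao and Gu (2026) recently proved high-probability guarantees for both versions. In linear bandits, their leading terms are $d\sqrt{T\log T}$ for Type A and $d\sqrt T\log T$ for Type B. With two actions per round, the first improves to $\sqrt{dT\log T}$, while the second does not change. The two proofs use different decoupling inequalities, so the difference could come from the analysis, from the prior, or from the tuning. We therefore ask:

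> *Can any prior and any tuning give current-step FGTS a regret smaller than $d\sqrt T\log T$?*

A minimax lower bound cannot settle this question, because Type A already does better. The hard instances must use the form of the Type-B posterior. They must also work for priors that are discrete, strongly correlated, or designed to offset the bonus, so a Gaussian approximation is unavailable.

Our main observation is that Type B reacts to a change that has no effect on the reward gaps. Adding one vector to the features of all current actions tilts the posterior in the same way as a change in past rewards. A suitable shift therefore cancels the evidence separating two parameters, whatever the prior. This makes large bonus weights costly. A packing argument on the boundary of the parameter ball, and a second construction that uses reward noise, make small weights costly.

The answer to the question is no. The table gives the orders of worst-case expected regret in our range of $d$ and $T$.

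| | Two actions | Arbitrary action sets |
|---|---|---|
| Lower bound for all algorithms (Li, Wang and Zhou, 2019) | $\sqrt{dT\log T}$ | $d\sqrt{T\log T}$ |
| Type A, upper bound (Zhang, 2022; Li, Zhao and Gu, 2026) | $\sqrt{dT\log T}$ | $d\sqrt{T\log T}$ |
| Type B, upper bound (Li, Zhao and Gu, 2026) | $d\sqrt T\log T$ | $d\sqrt T\log T$ |
| **Type B, lower bound for every prior and tuning (Theorem 4.1)** | $d\sqrt T\log T$ | $d\sqrt T\log T$ |

## 2 Related Work

**Lower bounds for Thompson sampling.** Small prior mass on the true model can delay exploration (Liu and Li, 2016; Zhang, 2022). Hamidi and Bayati (2020) showed that linear Thompson sampling can fail without variance inflation. They offer a zero action together with a better action that the learner underestimates, so that the learner stops collecting information. Lemmas A.4 and A.5 use this device. Jaiswal et al. (2026) give lower bounds for tempered Thompson sampling with a Gaussian prior. These results concern posteriors without a feel-good term. We know of no earlier lower bound for FGTS that exceeds the minimax rate for every prior and tuning.

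**Quadratic exploration bonuses.** Under a Gaussian posterior, the current-step tilt behaves like a bonus quadratic in the confidence width. Hung et al. (2021) obtained $O(d\sqrt T\log T)$ regret for a deterministic index of this kind. The closest result to our bound for large weights is Theorem 4 of Oh and Lee (2026). It shows that a quadratic bonus with coefficient of order $\sqrt t$ incurs $\Omega(d\sqrt T)$ regret on a noiseless instance. Lemma A.3 treats posterior sampling with general priors, uses two actions, and gains a factor $\log T$.

**Lower bounds for linear contextual bandits.** For $K\le2^{d/2}$ actions and long horizons, Li, Wang and Zhou (2019) proved the minimax lower bound $\Omega(\sqrt{dT\log K\log(T/d)})$. We borrow their idea of growing the design geometrically to saturate the elliptical potential lemma. Jin (2026) determined the dependence on $K$ for adaptive action sets, up to logarithmic factors. Lattimore (2023) showed in continuous time that the $d\log T$ term in self-normalized concentration is necessary; see Chen et al. (2026) for discrete-time lower bounds. Lemma C.3 is a version of this known phenomenon. General trade-offs between expected regret and tail probability are studied by Simchi-Levi, Zheng and Zhu (2023).

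## 3 Preliminaries

### 3.1 Linear Contextual Bandits with Two Actions

Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$. In round $t\in[T]$, the learner sees a context $(\phi_t^0,\phi_t^1)\in\mathbb B^2$ and chooses $a_t\in\{0,1\}$. Writing $\phi_t=\phi_t^{a_t}$, it receives
$$r_t=\langle\theta_*,\phi_t\rangle+\epsilon_t,$$
where $\theta_*\in\mathbb B$ is fixed. Its regret is
$$\operatorname{Regret}(T)=\sum_{t=1}^T\Big[\max_a\langle\theta_*,\phi_t^a\rangle-\langle\theta_*,\phi_t\rangle\Big].$$

Every *instance* in this paper is of one of two kinds.

- In a **static** instance, $\epsilon_t=0$ and the contexts form a deterministic sequence.
- In a **Gaussian** instance, the $\epsilon_t$ are independent $N(0,1/4)$ variables, and each context is a function of the past.

Both kinds satisfy the assumptions of Li, Zhao and Gu (2026).

### 3.2 Current-Step Feel-Good Thompson Sampling

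The algorithm is specified by a Borel probability measure $p_0$ on $\mathbb B$, a likelihood weight $\eta>0$, and deterministic bonus weights $\lambda_1,\dots,\lambda_T\ge0$. All of these may depend on $d$ and $T$. In round $t$, it draws $\theta$ from
$$p_t(\mathrm d\theta)\propto\exp\Big(-\eta\sum_{s<t}(r_s-\langle\theta,\phi_s\rangle)^2+\lambda_t\max_a\langle\theta,\phi_t^a\rangle\Big)p_0(\mathrm d\theta).$$
It plays action $1$ if $\langle\theta,\phi_t^1-\phi_t^0\rangle>0$, and action $0$ otherwise. Type A replaces the bonus by $\lambda\sum_{s<t}\max_a\langle\theta,\phi_s^a\rangle$.

Put $V_t=\sum_{s<t}\phi_s\phi_s^\top$, $S_t=\sum_{s<t}\epsilon_s\phi_s$ and $\|x\|_V^2=x^\top Vx$. Expanding the squares gives
$$p_t(\mathrm d\theta)\propto\exp\Big(-\eta\|\theta-\theta_*\|_{V_t}^2+2\eta\langle S_t,\theta\rangle+\lambda_t\max_a\langle\theta,\phi_t^a\rangle\Big)p_0(\mathrm d\theta).\tag{1}$$

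## 4 Main Results

Throughout, $D=d\log T$, and we assume
$$d_0\le d\le T^{1/25},\tag{2}$$
where $d_0$ is a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants. We have not optimized the constants or the exponents that delimit parameter ranges.

### 4.1 The Upper Bounds to Be Matched

Take the uniform prior on $\mathbb B$ and $\delta\le1/2$. For $\eta\le1/2$ and a constant weight $\lambda\ge1/4$, Li, Zhao and Gu (2026, Section 4.3 and Appendix A.2) show that Type B satisfies
$$\operatorname{Regret}(T)\le C\Big(\frac{\lambda D}{\eta}+\frac{TD}{\lambda}+\frac{T\log(1/\delta)}{\lambda}\Big)\tag{3}$$
with probability at least $1-\delta$, for any number of actions. The first term comes from the online decoupling coefficient and the second from prior mass.

With $K$ actions, the decoupling coefficient for Type A is at most $\min\{K,d\}$ (Zhang, 2022). Section 4.2 of Li, Zhao and Gu (2026) then shows that tuned Type A satisfies
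$$\operatorname{Regret}(T)\le C\Big(\sqrt{\min\{K,d\}\,TD}+\sqrt T\log(1/\delta)\Big)\tag{4}$$
with probability at least $1-\delta$. We use (3) and (4) only for comparison.

### 4.2 A Lower Bound for Every Prior and Tuning

**Theorem 4.1.** *Assume (2), and run Type B with any prior on $\mathbb B$, any $\eta>0$ and any weights $\lambda_1,\dots,\lambda_T\ge0$. There is a two-action instance on which, with probability at least $c$,*
$$\operatorname{Regret}(T)\ge c\,d\sqrt T\log T.$$
*If $\eta\le1$, the instance can be taken static, and the bound strengthens to*
$$\operatorname{Regret}(T)\ge c\min\big\{D\sqrt{T/\eta},\;T^{0.55}\big\}.$$

**Implications for the two variants.** Apply (3) with $\eta=1/2$, $\lambda=\sqrt T$ and $\delta=1/T$. Together with Theorem 4.1, this gives
$$\inf_{p_0,\eta,(\lambda_t)}\ \sup_{\text{instances}}\ \mathbb E[\operatorname{Regret}(T)]=\Theta(d\sqrt T\log T)$$
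for Type B, both with two actions and with arbitrary action sets. The infimum includes anytime schedules such as $\lambda_t\propto\sqrt t$.

By (4), Type A has expected regret $O(\sqrt{dT\log T})$ on the same two-action instances. In particular, the general Type-B guarantee of Li, Zhao and Gu (2026) becomes false if its online decoupling coefficient is replaced by the Type-A coefficient, even after retuning.

### 4.3 Each Term of the Upper Bound Is Attained

**Theorem 4.2.** *Assume (2). Run Type B with any prior on $\mathbb B$, with $T^{-0.1}\le\eta\le1/2$, and with a constant weight $\lambda\in[T^{0.45},\eta T^{0.55}]$.*

*(a) There is a static instance on which, with probability at least $c$,*
$$\operatorname{Regret}(T)\ge c\Big(\frac{\lambda D}{\eta}+\frac{TD}{\lambda}\Big).$$

*(b) If $\eta=1/2$ and $\exp(-T^{0.1})\le\delta\le c/2$, there is an instance on which, with probability at least $2\delta$,*
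$$\operatorname{Regret}(T)\ge c\Big(\lambda D+\frac{TD}{\lambda}+\frac{T\log(1/\delta)}{\lambda}\Big).$$

**Implications for high-probability guarantees.** Li, Zhao and Gu (2026) use the uniform prior, $\eta=1/2$ and $\lambda=\Theta(\sqrt T)$. For this algorithm and the stated range of $\delta$, the worst-case $(1-\delta)$-quantile of the regret is
$$\Theta\big(d\sqrt T\log T+\sqrt T\log(1/\delta)\big).$$
Their Type-B bound is therefore tight in the dimension, the horizon and the confidence level simultaneously.

## 5 Highlights of Proof

This section is informal. Complete proofs are in the appendices.

### 5.1 Large weights: cancelling the evidence

Add a vector $w$ to both current features. The reward gap is unchanged, but the exponent in (1) gains $\lambda\langle w,\theta\rangle$. The learner therefore samples exactly as it would under the original context and the parameter
$$\theta_*+\frac{\lambda}{2\eta}V_t^{-1}w.$$
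Suppose that the features have size $\rho$ and the design has size $n$ in their direction. The shift can then hide a reward gap of order $\lambda\rho^2/(\eta n)$.

We double the design about $\log T$ times in each of $d-1$ coordinates. The ratios $\rho^2/n$ sum to order $D$, which gives regret of order $\lambda D/\eta$. A comparison of two mirrored parameters shows that one of them produces a mistake with probability at least $1-T^{-2}$. Because the mistakes are this predictable, all contexts can be chosen in advance.

### 5.2 Small weights: an action that is never tried

We first reveal one coordinate of $\theta_*$, which confines the posterior to a thin slab of $\mathbb B$. The rim of this slab contains $e^{cD}$ disjoint caps, so some cap has posterior mass at most $e^{-cD}$. We put $\theta_*$ in that cap and offer the zero action against an action whose reward, within the slab, is positive only on the cap. If this reward is a small multiple of $D/\lambda$, the bonus cannot make up for the missing mass. The learner keeps choosing zero, and its regret is of order $TD/\lambda$.

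Balancing the two bounds gives $D\sqrt{T/\eta}$, which suffices for $\eta\le1$. For larger $\eta$ we use noise. An adaptive design makes the squared self-normalized error of order $D+\log(1/\delta)$ with probability at least a multiple of $\delta$. An action pointing against this error is then never tried, and the regret is of order $\eta T(D+\log(1/\delta))/\lambda$.

## 6 Conclusion

For horizons polynomially large in the dimension, the best worst-case regret of current-step FGTS is $\Theta(d\sqrt T\log T)$, and two actions suffice to force it. The gap between the known guarantees for the two variants thus reflects their actual performance.

Two questions remain. Our bounds concern priors supported on the parameter ball, as in Li, Zhao and Gu (2026), and the cap construction does not apply to priors with larger support. Also, for $\eta>1$ our proof may use adaptive contexts, and we do not know whether a fixed sequence suffices.

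## Appendix A. Proof of Main Results

By (2), we may take both $d$ and $T$ to be larger than any fixed constant. In particular, $D\le T^{0.05}$. Terms written $o(1)$ tend to zero as $T\to\infty$, uniformly in all other parameters. Put $k=d-1$, and write $\theta=(\theta_0,\theta')$ in an orthonormal basis $e_0,\dots,e_k$.

Each construction uses a set $\mathcal T\subseteq[T]$ of at least $T/3$ *active* rounds. In all other rounds it shows the context $(0,0)$, which leaves $V_t$ and $S_t$ unchanged.

To *force* a nonzero vector $x$ means to show $(x/\sqrt q,x/\sqrt q)$ in the next $q=\lceil\|x\|^2\rceil$ active rounds. This adds $xx^\top$ to $V_t$. In a Gaussian instance, it adds $\xi x$ to $S_t$, where $\xi\sim N(0,1/4)$ is independent of the past.

### A.1 Proof of Theorem 4.1

We first treat tunings under which the data have too little influence.

**Lemma A.1.** *Suppose that $\eta\le T^{-0.1}$, or that $\lambda_t\ge\eta T^{0.55}$ for all $t\in\mathcal T$. Then some static instance has regret at least $cT^{0.55}$ with probability at least $c$.*

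The other lemmas assume
$$\eta\ge T^{-0.1},\qquad\lambda_t\le\eta T^{0.55}\quad\text{for all }t\in\mathcal T.\tag{5}$$
We distinguish priors according to whether
$$p_0(\|\theta\|\ge1/2)\ge\exp(-\eta T^{0.7}).\tag{6}$$

**Lemma A.2.** *If (5) holds and (6) fails, then some static instance has regret at least $cT^{0.8}$ with probability at least $c$.*

The next three lemmas contain the main constructions.

**Lemma A.3.** *Assume (5) and (6). Suppose that $\lambda\ge\sqrt{\eta T}$ and $\lambda_t\ge\lambda$ on $\mathcal T$. Then some static instance has regret at least $c\lambda D/\eta$ with probability at least $1-1/T$.*

**Lemma A.4.** *Assume (5) and (6). Suppose that $\lambda\ge T^{0.45}$ and $\lambda_t\le\lambda$ on $\mathcal T$. Then some static instance has regret at least $cTD/\lambda$ with probability at least $1-1/T$.*

**Lemma A.5.** *There is an absolute constant $\delta_0>0$ with the following property. Assume (5), (6) and $\eta\ge1/2$. Suppose that $\lambda\ge\eta T^{0.45}$ and $\lambda_t\le\lambda$ on $\mathcal T$. For every $\delta\in[\exp(-T^{0.1}),\delta_0]$, some Gaussian instance has regret at least $c\eta T(D+\log(1/\delta))/\lambda$ with probability at least $2\delta$.*

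*Proof of Theorem 4.1.* Since $D\sqrt T\le T^{0.55}$, Lemma A.1 settles the case $\eta\le T^{-0.1}$. Otherwise, set
$$\lambda=\max\{\sqrt\eta,\eta\}\sqrt T,$$
so that $T^{0.45}\le\lambda\le\eta T^{0.55}$. Divide the rounds into three classes:
$$\lambda_t\ge\eta T^{0.55},\qquad\lambda\le\lambda_t<\eta T^{0.55},\qquad\lambda_t<\lambda.$$
Let $\mathcal T$ be a largest class. If it is the first, apply Lemma A.1. If not, (5) holds, and by Lemma A.2 we may assume (6).

For the second class, Lemma A.3 gives regret at least $c\lambda D/\eta$. This equals $cD\sqrt{T/\eta}$ when $\eta\le1$ and $cD\sqrt T$ when $\eta>1$.

For the third class and $\eta\le1$, Lemma A.4 gives $cTD/\lambda=cD\sqrt{T/\eta}$. For the third class and $\eta>1$, Lemma A.5 with $\delta=\delta_0$ gives $c\eta TD/\lambda=cD\sqrt T$. Only this last case uses an instance that is not static. ∎

### A.2 Proof of Theorem 4.2

Take $\mathcal T=[T]$, so that (5) holds. Both claimed bounds are $O(T^{0.65})$, so Lemma A.2 implies them if (6) fails. Assume (6).

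If $\lambda\ge\sqrt{\eta T}$, then $\lambda D/\eta\ge TD/\lambda$, and Lemma A.3 proves (a). Otherwise the second term is larger, and Lemma A.4 proves (a).

For (b), use (a) if $\lambda D\ge T(D+\log(1/\delta))/\lambda$, and Lemma A.5 otherwise. We choose the final constant $c$ to be at most $2\delta_0$. ∎

## Appendix B. Proof of Lemmas in Appendix A

The first two proofs use the sets $M_{+1}=\{\theta_1\le0\}$ and $M_{-1}=\{\theta_1>0\}$, which partition $\mathbb B$. They also use the fact that a random variable in $[0,T]$ with mean at least $\alpha T$ is at least $\alpha T/2$ with probability at least $\alpha/2$.

The other three proofs use the basis supplied by Lemma C.2 and the notation
$$n_0=\lfloor T/10\rfloor,\qquad h=T^{-0.1},\qquad H=\{\theta\in\mathbb B:|\theta_0-1/2|\le h\},\qquad b=\frac1{2\sqrt k}.$$
Note that $\theta_0\ge1/4$ on $H$, and that $(1/2,\vartheta)\in\mathbb B$ for every $\vartheta\in[-b,b]^k$.

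### B.1 Proof of Lemma A.1

Let $\rho=T^{-0.45}/20$. For $\sigma\in\{\pm1\}$, take $\theta_*=\sigma e_1$, and in every active round show
$$\phi^0=\rho(-\sigma/2-1)e_1,\qquad\phi^1=\rho(-\sigma/2+1)e_1.$$
The learner makes a mistake exactly when its sample lies in $M_\sigma$. Each mistake costs $2\rho$.

For every history, $V_t=ne_1e_1^\top$ with $n\le3T\rho^2$. Up to a constant, the exponent in (1) is $\lambda_t\rho|\theta_1|+g(\theta)$, where
$$g(\theta)=\eta n(2\sigma\theta_1-\theta_1^2)-\sigma\lambda_t\rho\theta_1/2.$$
The first term of $g$ has absolute value at most $9\eta T\rho^2|\theta_1|$. This is at most $1$ if $\eta\le T^{-0.1}$, and at most $\lambda_t\rho|\theta_1|/2$ if $\lambda_t\ge\eta T^{0.55}$. In both cases, $g\ge-1$ on $M_\sigma$ and $g\le1$ off $M_\sigma$.

Let $\nu_t$ be the probability measure proportional to $e^{\lambda_t\rho|\theta_1|}p_0$. It depends on neither $\sigma$ nor the history, and the bounds on $g$ give
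$$p_t(M_\sigma)\ge e^{-2}\nu_t(M_\sigma).$$
Since $\nu_t(M_{+1})+\nu_t(M_{-1})=1$, one sign yields at least $|\mathcal T|/(2e^2)$ mistakes in expectation. For that sign, the regret is at least $cT\rho$ with probability at least $c$. ∎

### B.2 Proof of Lemma A.2

Let $\rho=T^{-0.2}$ and $\theta_*=\frac34e_0+\frac\sigma8e_1$, where $\sigma\in\{\pm1\}$. In the active rounds, alternate between showing the test context $(-\rho e_1,\rho e_1)$ and forcing $\rho(e_0-\sigma e_1)$. A test is a mistake exactly when the sample lies in $M_\sigma$, and it then costs $\rho/4$.

The design does not depend on the learner's choices. After $j$ pairs of rounds, with $n=j\rho^2\le T^{0.6}$,
$$\|\theta-\theta_*\|_{V_t}^2=n\big[(\theta_1-\sigma/8)^2+(\theta_0-\sigma\theta_1-5/8)^2\big].$$
At the next test, the only term in the exponent of (1) that depends on $\sigma$ is therefore
$$-\sigma\eta n\theta_1(1-2\theta_0).$$
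On the set $A=\{\|\theta\|<1/2\}$, this term is nonnegative on $M_\sigma$ and nonpositive off $M_\sigma$. Let $\nu_t$ be the probability measure obtained by deleting this term and conditioning on $A$. Then $\nu_t$ does not depend on $\sigma$, and
$$p_t(M_\sigma\mid A)\ge\nu_t(M_\sigma).$$

The whole exponent in (1) has absolute value at most $C\eta T^{0.6}$. Since (6) fails,
$$p_t(A^c)\le\exp(-\eta T^{0.7}+2C\eta T^{0.6})\le1/2.$$
At every test, the mistake probabilities for the two signs thus sum to at least $1/2$. For one sign, the regret is at least $cT\rho=cT^{0.8}$ with probability at least $c$. ∎

### B.3 Proof of Lemma A.3

We take $\theta_*=(1/2,\vartheta)$, with $\vartheta\in[-b,b]^k$ to be chosen.

**Step 1: a planned sequence of design matrices.** Set
$$J=\lfloor0.1\log_2T\rfloor,\qquad m=\Big\lfloor\frac{T}{20kJ}\Big\rfloor,\qquad\tau_j=2^jT^{0.3}.$$
Then $D/10\le kJ\le D$ and $T/(40D)\le m\le T/(2D)$.

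First force $\sqrt{n_0}\,e_0$, and force $T^{0.15}e_i$ for every $i\in[k]$. Next, for each $i\in[k]$ and each $j=0,\dots,J-1$ in increasing order, run $m$ *probes*. A probe occupies exactly three active rounds. It is planned to add to the design the matrix
$$G=36\rho^2(e_0e_0^\top+e_ie_i^\top),\qquad\text{where }36\rho^2=\tau_j/m\le1.$$
The plan uses at most $T/10+k\lceil T^{0.3}\rceil+3T/20\le T/3$ rounds.

At the start of a probe, the planned design $V$ is diagonal and does not depend on $\vartheta$. It satisfies $\operatorname{tr}V-n_0\le2kT^{0.4}$, and $n:=V_{ii}$ lies in $[\tau_j,2\tau_j]$. Hence $1/(72m)\le\rho^2/n\le1/(36m)$. Define
$$\Delta=\frac{\lambda\rho}{2\eta n}.$$
Using $\lambda^2\ge\eta T$, and $\lambda/\eta\le T^{0.55}$ from (5), we obtain
$$\rho\Delta\ge\frac{\lambda}{144\eta m},\qquad\lambda\rho\Delta\ge\frac D{72},\qquad\Delta\le\frac{T^{0.55}}{12\sqrt{mn}}\le\sqrt D\,T^{-0.1}\le\frac b3.\tag{7}$$

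**Step 2: two candidate contexts for each probe.** Fix a probe, and let $t$ be its first round. For $\sigma\in\{\pm1\}$, put
$$z=\vartheta_i-\sigma\Delta,\qquad u(\theta)=\theta_i-2z\theta_0.$$
Define the *$\sigma$-test* $(\phi^0,\phi^1)$ by the linear forms
$$\langle\theta,\phi^0\rangle=-\sigma\rho\Big(\frac{\lambda}{\lambda_t}\theta_i+2u(\theta)\Big),\qquad\langle\theta,\phi^1-\phi^0\rangle=\rho\big(\sigma u(\theta)-\Delta\theta_0\big).$$
The coefficient vector of $u$ has norm at most $3/2$. Both features therefore lie in $\operatorname{span}(e_0,e_i)$ and have norm at most $6\rho$. Since $u(\theta_*)=\sigma\Delta$, action $1$ is better by $\rho\Delta/2$.

Call the probe *bad for $\vartheta$* if, under the planned design, at least one of its two tests makes the learner choose action $1$ with probability at most $T^{-2}$.

**Step 3: one of two mirrored parameters is bad.** Fix all coordinates of $\vartheta$ except the $i$th, and fix $z\in[-b+\Delta,b-\Delta]$. For each sign $\sigma$, consider $\vartheta_i=z+\sigma\Delta$ together with its $\sigma$-test. The two cases share the same function $u$.

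Since $2\eta n\Delta=\lambda\rho$, the likelihood term for coordinate $i$ is
$$-\eta n(\theta_i-z-\sigma\Delta)^2=-\eta n(\theta_i-z)^2+\sigma\lambda\rho\theta_i+\text{const}.$$
The bonus is
$$-\sigma\lambda\rho\theta_i-2\sigma\lambda_t\rho u(\theta)+\lambda_t\rho\big(\sigma u(\theta)-\Delta\theta_0\big)_+.$$
The terms $\pm\sigma\lambda\rho\theta_i$ cancel. Thus, for a finite measure $\mu$ that does not depend on $\sigma$,
$$p_t\propto\exp\Big(-2\sigma\lambda_t\rho u+\lambda_t\rho(\sigma u-\Delta\theta_0)_+\Big)\mu.\tag{8}$$

By Lemma C.1, one sign satisfies $\int e^{-2\sigma\lambda_t\rho u}\,\mathrm d\mu\ge\mu(\mathbb B)$. Fix that sign. If $\theta\in H$ selects action $1$, then $\sigma u(\theta)>\Delta\theta_0\ge\Delta/4$. By (7), the exponent in (8) at such a point is at most
$$-\lambda_t\rho\sigma u(\theta)\le-\lambda\rho\Delta/4\le-D/288.$$
Lemma C.1 bounds the probability of these points by $e^{-D/288}$.

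The exponent in (1) differs from $-\eta n_0(\theta_0-1/2)^2$ by at most $4\eta(\operatorname{tr}V-n_0)+\lambda_t\le\eta T^{0.7}$. Hence Lemma C.2 gives $p_t(H^c)\le T^{-3}$. The probability of action $1$ is at most
$$T^{-d/288}+T^{-3}\le T^{-2}.$$
So the probe is bad for at least one of $\vartheta_i=z+\Delta$ and $\vartheta_i=z-\Delta$.

**Step 4: fixing the instance.** By Step 3, two translates of the set of bad values of $\vartheta_i$ cover $[-b+\Delta,b-\Delta]$. This set has length at least $b-\Delta\ge2b/3$. If $\vartheta$ is uniform on $[-b,b]^k$, each probe is therefore bad with probability at least $1/3$. Fix a $\vartheta$ for which at least a third of the $kJm$ probes are bad.

In the first round of a bad probe, show a test that makes it bad. In the first round of any other probe, show $(0,0)$. In both cases, $G-\phi^0(\phi^0)^\top$ is positive semidefinite, has rank at most two, and has eigenvalues at most one. Write it as $xx^\top+yy^\top$ with $x,y\in\mathbb B$, and show $(x,x)$ and $(y,y)$ in the other two rounds. After the last probe, show $(0,0)$. This defines a deterministic context sequence.

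The design follows the plan until the learner first chooses action $1$ in a test. By a union bound, this never happens with probability at least $1-1/T$. On that event, (7) gives
$$\operatorname{Regret}(T)\ge\frac{kJm}{3}\cdot\frac{\lambda}{288\eta m}\ge\frac{c\lambda D}{\eta}.\qquad∎$$

### B.4 Proof of Lemma A.4

Put $\rho=D/(240h\lambda)\le T^{-0.3}$. For a unit vector $v\in\mathbb R^k$, define
$$\theta_v=\Big(\frac12,\frac{\sqrt3}2v\Big),\qquad\phi_v=\rho\big(-(\sqrt3-2h),\,v\big).$$
Both vectors lie in $\mathbb B$, and $\langle\theta_v,\phi_v\rangle=\rho h$. The instance indexed by $v$ has $\theta_*=\theta_v$. It forces $\sqrt{n_0}\,e_0$ and then shows $(0,\phi_v)$ in all remaining active rounds, of which there are at least $T/5$.

In these rounds, until the learner chooses action $1$, its sampling distribution is
$$p_t\propto e^{\lambda_t\langle\theta,\phi_v\rangle_+}P,\qquad P\propto e^{-\eta n_0(\theta_0-1/2)^2}p_0.$$
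The probability measure $P$ does not depend on $v$.

For $\theta\in H$, we have
$$\|\theta'\|^2\le\frac34+h,\qquad\|\theta'\|\le\frac{\sqrt3}2+h,\qquad(\sqrt3-2h)\theta_0\ge\frac{\sqrt3}2-3h.$$
It follows that $\langle\theta,\phi_v\rangle\le4\rho h$ on $H$.

Let $C_v=H\cap\{\langle\theta,\phi_v\rangle>0\}$. Every $\theta\in C_v$ has $\langle\theta',v\rangle\ge\sqrt3/2-3h$, and so
$$\Big\|\theta'-\frac{\sqrt3}2v\Big\|^2\le(1+3\sqrt3)h\le7h.$$
Consequently, $C_v$ and $C_{\tilde v}$ are disjoint whenever $\|v-\tilde v\|\ge7\sqrt h$.

By comparing volumes, a maximal $7\sqrt h$-separated subset of the unit ball of $\mathbb R^{k-1}$ has at least
$$(7\sqrt h)^{-(k-1)}=(T^{0.05}/7)^{d-2}\ge e^{D/30}$$
points. Lifting these points to a hemisphere in $\mathbb R^k$ does not decrease their distances. Some $v$ therefore satisfies $P(C_v)\le e^{-D/30}$. Fix this $v$.

The bonus is nonnegative, so the normalizer of $p_t$ relative to $P$ is at least one. The bonus is also at most $\eta T^{0.55}$, so Lemma C.2 applies. The probability of action $1$ is at most
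$$p_t(C_v)+p_t(H^c)\le e^{4\lambda\rho h}e^{-D/30}+T^{-3}=e^{-D/60}+T^{-3}\le T^{-2}.$$
With probability at least $1-1/T$, the learner never chooses action $1$. Its regret is then at least $T\rho h/5=TD/(1200\lambda)$. ∎

### B.5 Proof of Lemma A.5

Draw $\vartheta$ uniformly from $[-b,b]^k$, and set $\theta_*=(1/2,\vartheta)$. It suffices to prove the probability bound for this random parameter, since it then holds for some fixed value.

**Step 1: creating a large error.** Run the procedure of Lemma C.3 in coordinates $1,\dots,k$. The context rule can do this because $\theta_*$ and the past rewards determine the past noise. Let $W,U,\beta^2,N$ be as in that lemma. Then force $\sqrt{n_0}\,e_0$, and let $\zeta\sim N(0,n_0/4)$ be the sum of the noise in these last $n_0$ rounds. The three variables $\vartheta$, $(W,U)$ and $\zeta$ are independent. At least $T/5$ active rounds remain.

Put $\ell=\log(1/\delta)$, and define
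$$E=\Big\{\frac{N+\ell}{32}\le\beta^2\le T^{0.2}\Big\}.$$
Since $(N+\ell)/4\le\max\{N,\ell\}/2$,
$$\mathbb P\Big(\beta^2\ge\frac{N+\ell}{32}\Big)\ge\min\big\{\mathbb P(\chi_N^2\ge N/2),\ \mathbb P(\chi_1^2\ge\ell/2)\big\}\ge\min\{1/2,\ c\sqrt\delta\}.$$
Here we used Chebyshev's inequality and the Gaussian tail bound $\mathbb P(\chi_1^2\ge x)\ge ce^{-x}$. Also, $\mathbb Ee^{\beta^2}\le2^{(k+N)/2}\le e^D$, so
$$\mathbb P(\beta^2>T^{0.2})\le e^{D-T^{0.2}}\le\delta.$$
For small enough $\delta_0$, we conclude that $\mathbb P(E)\ge8\delta$. On $E$,
$$\|U\|\le\sqrt{\beta^2\operatorname{tr}W}\le T^{0.32},\qquad\|W^{-1}U\|\le\sqrt{\beta^2T^{-0.3}}\le T^{-0.05}.\tag{9}$$

**Step 2: the repeated context.** If $E$ fails, show $(0,0)$ from now on. On $E$, set
$$z=\vartheta+\tfrac12W^{-1}U,\qquad\tilde\zeta=\zeta+\langle U,z\rangle,\qquad u(\theta)=\langle U,\theta'-2\theta_0z\rangle.$$
In all remaining active rounds show $(0,\phi)$, where
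$$\langle\theta,\phi\rangle=-\frac{\eta}{2\lambda}\Big(u(\theta)+\frac{\beta^2\theta_0}{2}\Big).$$
By (9), $\|z\|\le1$ and $\|\phi\|\le T^{-0.45}(3\|U\|+\beta^2)\le1$. Since $u(\theta_*)=-\beta^2/2$, action $1$ is better by $\eta\beta^2/(8\lambda)$.

Completing the square in (1) shows that, until action $1$ is chosen,
$$p_t\propto\exp\big(\eta u(\theta)+\lambda_t\langle\theta,\phi\rangle_+\big)\mu,\tag{10}$$
where
$$\mu(\mathrm d\theta)=\exp\Big(-\eta n_0(\theta_0-\tfrac12)^2+2\eta\tilde\zeta\theta_0-\eta\|\theta'-z\|_W^2\Big)p_0(\mathrm d\theta).$$

**Step 3: removing the influence of the prior.** Let
$$F=\Big\{\int e^{\eta u}\,\mathrm d\mu\ge\mu(\mathbb B)\Big\}.$$
This event is determined by $(W,U,z,\tilde\zeta)$. Negating $U$ while keeping $(W,z,\tilde\zeta)$ fixed negates $u$ and leaves $\mu$ unchanged. By Lemma C.1, $F$ holds for at least one of these two tuples.

Condition on a value of $(W,U)$ in $E$. The vector $z$ is uniform on a translate of the cube. By (9), its total variation distance from the uniform law on the original cube is at most
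$$\frac{\|W^{-1}U\|_1}{4b}\le kT^{-0.05}=o(1).$$
Given $z$ as well, $\tilde\zeta$ has law $N(\langle U,z\rangle,n_0/4)$. Its total variation distance from $N(0,n_0/4)$ is at most $\|U\|/\sqrt{n_0}=o(1)$.

Conditionally on $E$, the law of $(W,U,z,\tilde\zeta)$ is thus within $o(1)$ of the law of $(W,U,\vartheta,\zeta)$. The latter law is invariant under negating $U$. Therefore $\mathbb P(F\mid E)\ge1/2-o(1)$. Since $\mathbb P(|\zeta|>T^{0.6})=o(1)$, the event
$$E'=E\cap F\cap\{|\zeta|\le T^{0.6}\}$$
has probability at least $\mathbb P(E)/3\ge8\delta/3$.

**Step 4: the learner never tries action 1.** Work on $E'$. If $\theta\in H$ and $\langle\theta,\phi\rangle>0$, then
$$u(\theta)<-\beta^2/8,\qquad\lambda_t\langle\theta,\phi\rangle\le\eta|u(\theta)|/2.$$
The exponent in (10) at such a point is at most $-\eta\beta^2/16\le-cD$. By Lemma C.1, these points have probability at most $e^{-cD}$.

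Lemma C.2 applies to (1), because
$$\eta\big(2|\zeta|+4\operatorname{tr}W+2\|U\|\big)+\lambda_t\le\eta T^{0.7}.$$
The probability of action $1$ is therefore at most $e^{-cD}+T^{-3}\le T^{-2}$ per round.

With probability at least $(8\delta/3)(1-1/T)\ge2\delta$, the event $E'$ occurs and the learner always chooses action $0$. In that case,
$$\operatorname{Regret}(T)\ge\frac T5\cdot\frac{\eta\beta^2}{8\lambda}\ge\frac{c\eta T(D+\ell)}{\lambda}.\qquad∎$$

## Appendix C. Auxiliary Lemmas

**Lemma C.1.** *Let $\mu$ be a finite nonzero measure on $\mathbb B$, and let $g$ be bounded and measurable. At least one $\sigma\in\{\pm1\}$ satisfies $\int e^{\sigma g}\,\mathrm d\mu\ge\mu(\mathbb B)$. For any such sign and any bounded measurable $f\ge0$, the probability measure $Q\propto e^{\sigma g+f}\mu$ satisfies*
$$Q(A)\le\sup_{\theta\in A}e^{\sigma g(\theta)+f(\theta)}$$
*for every nonempty measurable set $A$.*

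*Proof.* The first claim follows from $e^g+e^{-g}\ge2$. For the second, the normalizer of $Q$ is at least $\mu(\mathbb B)$, while the integral over $A$ is at most $\mu(\mathbb B)$ times the supremum. ∎

**Lemma C.2.** *Suppose that $\eta\ge T^{-0.1}$ and (6) holds. There is an orthonormal basis with the following property. For every measurable $g$ with $|g|\le\eta T^{0.7}$ on $\mathbb B$, the probability measure*
$$Q\propto\exp\big(-\eta n_0(\theta_0-1/2)^2+g(\theta)\big)p_0$$
*satisfies $Q(H^c)\le T^{-3}$.*

*Proof.* Cover $\{\theta\in\mathbb B:\|\theta\|\ge1/2\}$ by at most $(5/h)^d$ balls of radius $h/2$ with centers in that set. Since $\eta T^{0.7}\ge T^{0.6}$, one of these balls has prior mass at least
$$(h/5)^de^{-\eta T^{0.7}}\ge e^{-2\eta T^{0.7}}.$$
Let $\bar\theta$ be its center. As $\|\bar\theta\|\ge1/2$, there is a unit vector $e_0$ with $\langle\bar\theta,e_0\rangle=1/2$. Complete it to an orthonormal basis.

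We have $|\theta_0-1/2|\le h/2$ on the chosen ball, and $|\theta_0-1/2|>h$ on $H^c$. Comparing the integrals over these two sets gives
$$Q(H^c)\le\exp\Big(-\tfrac34\eta n_0h^2+4\eta T^{0.7}\Big).$$
This is at most $T^{-3}$, because $n_0h^2\ge T^{0.8}/11$. ∎

**Lemma C.3** (cf. Lattimore, 2023). *Under $N(0,1/4)$ noise, there is a procedure that forces vectors in $\mathbb R^k$, chosen as functions of the past noise, for at most $\sqrt T$ rounds. Its design matrix $W=\sum\phi_s\phi_s^\top$ and noise vector $U=\sum\epsilon_s\phi_s$ have the following properties.*

1. *$W\succeq T^{0.3}I$ and $\operatorname{tr}W\le kT^{0.4}$.*
2. *The pairs $(W,U)$ and $(W,-U)$ have the same law.*
3. *The variable $\beta^2=U^\top W^{-1}U$ is distributed as $\chi_k^2/4+\chi_N^2/8$, with independent summands, for a deterministic integer $N\in[D/40,D]$.*

*Proof.* First force $T^{0.15}e_i$ for each $i\in[k]$. Then $W=T^{0.3}I$ and $\beta^2\sim\chi_k^2/4$. Repeat the following step $N=\lfloor(k-1)\log T/10\rfloor$ times.

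Take the plane spanned by two orthonormal eigenvectors of $W$ with the smallest eigenvalues. Choose a unit vector $v$ in this plane that is orthogonal to $W^{-1/2}U$, using a measurable rule that depends only on $(W,UU^\top)$. Force $x=W^{1/2}v$. The pair $(W,U)$ becomes $(W+xx^\top,U+\xi x)$, where $\xi\sim N(0,1/4)$ is independent of the past.

We have $x^\top W^{-1}x=1$ and $x^\top W^{-1}U=0$. The Sherman–Morrison formula gives
$$(U+\xi x)^\top(W+xx^\top)^{-1}(U+\xi x)=U^\top W^{-1}U+\xi^2/2,$$
which proves property 3.

The quantity $\|x\|^2$ is at most the second smallest eigenvalue of $W$, and hence at most $\operatorname{tr}W/(k-1)$. After $N$ steps, the trace is therefore at most
$$kT^{0.3}e^{N/(k-1)}\le kT^{0.4}.$$
This proves property 1. The number of rounds is at most $kT^{0.4}+k+N\le\sqrt T$.

Finally, negating all noise variables negates $U$ at every step and changes none of the forced vectors. This proves property 2. ∎
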